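# Sharp Gap-Free Regret Bounds for Stochastic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic combinatorial semi-bandit, an agent repeatedly picks a feasible set of at most $K$ out of $L$ items, sees their random weights, and earns the total. Kveton, Wen, Ashkan, and Szepesvári bounded the $n$-step regret of an algorithm with one oracle call per step by $47\sqrt{KLn\log n}+O(KL)$, and conjectured that other confidence radii would remove the logarithm. We prove this conjecture with the bound $2\sqrt{KLn}+11L$, and then determine two minimax constants exactly. First, over all feasible sets and all correlations between items, the minimax regret at confidence $1-\delta$ is asymptotic to $\sqrt{KLn\log(1/\delta)/2}$, and one oracle call per step attains it. Second, when any $K$ independent items can be chosen, the minimax expected regret is asymptotic to $\kappa\sqrt{KLn}$, where $\kappa=\max_{x>0}\log(1+x)/\sqrt{2x}\approx0.569$.

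## 1 Introduction

A *stochastic combinatorial semi-bandit* [6, 8] is the problem of maximizing a linear function over a family of sets when the coefficients must be learned from noisy observations of the chosen items. Paths, matchings, and spanning trees are standard examples. The family may be exponentially large, so the agent accesses it through an optimization oracle.

Kveton et al. [12] showed that `CombUCB1`, which calls the oracle once per step, has regret $O(KL(1/\Delta)\log n)$ and $O(\sqrt{KLn\log n})$, where $\Delta$ is the smallest positive gap. They also proved a lower bound of $\frac1{20}\min\{\sqrt{KLn},Kn\}$. Ye et al. [19] later obtained $O((\log K)\sqrt{KLn})$ with an index policy under a cardinality constraint. Mirror descent attains $2\sqrt{2KLn}$ [2], but solves a convex program in every step.

We make three contributions. The first is an index policy with expected regret at most $2\sqrt{KLn}+11L$ on every feasible set. The second and main one is that another tuning of this policy is minimax optimal in high probability, including the leading constant. The third is the exact minimax constant of the expected regret for choosing $K$ out of $L$ independent items.

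The second result requires a new analysis of optimism. The usual analysis compares the chosen solution with the optimal one and adds up the confidence radii. This loses a factor of two even without noise. We also compare each chosen solution with all solutions chosen *later*. A suitable weighting of these comparisons separates over the items and recovers the factor of two on any feasible set.

Section 2 describes the problem and the algorithm, and Section 3 states the results. Sections 4–6 give the upper bounds and Section 7 the lower bounds. Sections 8–10 discuss earlier work, extensions, and open questions.

## 2 Setting

An $(L,K)$ *instance* consists of a ground set $E=\{1,\dots,L\}$, a feasible set $\Theta\subseteq2^E$ whose largest member has $K$ items, and a distribution $P$ on $[0,1]^E$ with mean $\mu$. The coordinates of $P$ may be dependent. Let $f(A,w)=\sum_{e\in A}w(e)$.

In step $t$ the agent chooses $A_t\in\Theta$. Then $w_t\sim P$ is drawn independently of the past, and the agent sees $w_t(e)$ for $e\in A_t$. Fix a maximizer $A^*$ of $f(\cdot,\mu)$ and let $\Delta_A=f(A^*,\mu)-f(A,\mu)$. The *regret* and the *expected regret* are
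$$\mathcal R(n)=\sum_{t=1}^n\Delta_{A_t},\qquad R(n)=\mathbb E\,\mathcal R(n).$$
The horizon $n$ is known. We write $C$ for universal constants, which may change between lines, and
$$m=Kn/L,\qquad \Gamma=\sqrt{KLn}=L\sqrt m=Kn/\sqrt m .$$

Let $T_t(e)$ count the observations of $e$ in $t$ steps. Since $A_t$ is chosen before $w_t$ is drawn, the successive observations of one item, continued by independent draws, form an i.i.d. sequence. The average of its first $s$ terms is $\hat w_s(e)$.

### 2.1 Algorithm

For $s>0$, define the radius
$$r(s)=\min_{j=0,1,\dots}\Big(a_j+\frac{b_j}{s}\Big),\qquad a_j=\frac{15\,j\,4^j}{8\sqrt m},\qquad b_j=\frac{\sqrt m}{5\cdot4^j}.\tag{1}$$
Note that $8a_jb_j=3j$. This is a version of the MOSS radius [1] that is piecewise linear in $1/s$.

The algorithm `MonoUCB`$(c)$ has a parameter $c\ge0$. After $s$ observations, item $e$ has the index
$$V_e(s)=\min\Big\{1+c,\ \min_{1\le i\le s}\Big[\hat w_i(e)+\frac c{\sqrt i}+r(i)\Big]\Big\}.\tag{2}$$
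In step $t$ the algorithm sets $U_t(e)=V_e(T_{t-1}(e))$ and chooses $A_t\in\arg\max_{A\in\Theta}f(A,U_t)$. This is one oracle call with nonnegative weights, and no initialization is needed.

## 3 Summary of Main Results

We prove the following upper bounds.

| | Instances | Bound |
|---|---|---|
| Theorem 2 | all | $R(n)\le2\sqrt{KLn}+11L$ |
| Theorem 2 | smallest gap $\Delta$ | $R(n)\le C\frac{KL}{\Delta}\log\big(3+\frac{n\Delta^2}{KL}\big)$ |
| Theorem 3 | all | $\mathcal R(n)\le(1+o(1))\sqrt{KLn\log(1/\delta)/2}$ with probability $1-\delta$ |
| Theorem 4 | $K$-subsets, independent items | $R(n)\le(\kappa+o(1))\sqrt{KLn}$ |

The last two cannot be improved. Let $R^*_\delta$ be the infimum of all $x$ such that every feasible set with parameters $(L,K)$ admits an algorithm with $\mathbb P(\mathcal R(n)>x)\le\delta$ for all $P$. Let $R^*_{\rm sub}$ be the minimax value of $R(n)$ when $\Theta$ consists of all $K$-subsets and $P$ ranges over product distributions.

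**Theorem 1.** *Let $L/K\to\infty$.*

*(a) If $\delta\to0$ and $m/\log(1/\delta)\to\infty$, then*
$$R^*_\delta=(1+o(1))\sqrt{\tfrac12KLn\log(1/\delta)},$$
*and this value is attained with one oracle call per step.*

*(b) If $K\to\infty$ and $m\to\infty$, then*
$$R^*_{\rm sub}=(\kappa+o(1))\sqrt{KLn},\qquad \kappa=\max_{x>0}\frac{\log(1+x)}{\sqrt{2x}}\approx0.569.$$

*Proof.* Part (a) combines Theorem 3 with Proposition 1. Part (b) combines Theorem 4 with Proposition 2. ∎

No relation between the speeds of these limits is assumed. In (a), $K$ may be fixed or growing.

## 4 $O(\sqrt{KLn})$ Upper Bounds

We start with the expected regret. The proof is short, and its estimates are reused later.

**Theorem 2.** *In every $(L,K)$ instance,* `MonoUCB`$(0)$ *satisfies $R(n)\le\min\{2\Gamma+11L,\ 5\Gamma\}$. If all positive gaps are at least $\Delta$, it also satisfies*
$$R(n)\le C\,\frac{KL}\Delta\log\Big(3+\frac{n\Delta^2}{KL}\Big).$$

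Let $v_e(s)=V_e(s)-\mu_e$, and let $Z_e=\sup_s(-v_e(s))^+$ be the largest underestimate of item $e$. Put $r_1(s)=\min\{1,r(s)+1/s\}$.

**Lemma 1.** *Let $c=0$ and $\eta>0$. Then*

*(a) $\mathbb EZ_e\le0.781/\sqrt m$ and $\mathbb E(Z_e-\eta)^+\le2/(m\eta)$;*

*(b) $\displaystyle\mathbb E\sum_{s\ge0}(v_e(s)-\eta)^+\le\int_0^\infty(r_1(s)-\eta)^+ds\le\frac C\eta\log(3+m\eta^2)$.*

*Proof.* See Appendix A.1. ∎

*Proof of Theorem 2.* Since $f(A_t,U_t)\ge f(A^*,U_t)$,
$$\Delta_{A_t}\le\sum_{e\in A_t}v_e(T_{t-1}(e))+\sum_{e\in A^*}Z_e.\tag{3}$$
When we sum over $t$, each $v_e(s)$ appears at most once.

We always have $R(n)\le Kn=Lm$, which settles the first claim for $m<1$. For $m\ge1$, use $v\le\eta+(v-\eta)^+$ with $\eta=r_1(m)$. Lemma 1 and Lemma 4 (Appendix B) give
$$R(n)\le L\int_0^mr_1(s)\,ds+0.781\,\Gamma\le1.993\,\Gamma+L(1+\log m).$$
As $\log m\le0.007\sqrt m+10$, this is at most $2\Gamma+11L$. The bound $5\Gamma$ follows from this one if $m>25$, and from $R(n)\le Lm$ otherwise.

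For the second claim take $\eta=\Delta/(4K)$. If $\Delta_{A_t}>0$, then $2K\eta\le\Delta_{A_t}/2$, so (3) implies
$$\tfrac12\Delta_{A_t}\le\sum_{e\in A_t}\big(v_e(T_{t-1}(e))-\eta\big)^++\sum_{e\in A^*}(Z_e-\eta)^+.$$
Sum over $t$ and apply Lemma 1. ∎

## 5 Sharp Upper Bound for All Feasible Sets

For large $c$, the term $c/\sqrt s$ dominates the error of the index, and summing it in (3) gives $2c\Gamma$. We now replace $2c\Gamma$ by $(1+o(1))c\Gamma$. Both lemmas in this section are deterministic.

Fix a real $k\ge2$. For a bounded function $u$ on $(0,n]$, define a weighted average of its past,
$$\tilde u(t)=kt^{-k}\int_0^t\theta^{k-1}u(\theta)\,d\theta .$$
It satisfies $(t\tilde u)'=ku-(k-1)\tilde u$ almost everywhere. Let $x_e(t)=\mathbb 1\{e\in A_{\lceil t\rceil}\}$ and $N_e(t)=\int_0^tx_e$. Define the linear functional
$$\Phi_e(u)=\int_0^nx_e(t)\big[ku(t)-(k-1)\tilde u(t)\big]dt .$$
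Finally, let $\phi(s)=\min\{1,s^{-1/2}\}$, with $\phi(0)=1$.

**Lemma 2.** *For any sequence of solutions and any item $e$,*
$$\Phi_e(\phi\circ N_e)\le\frac{2k}{(2k-1)^2}\sqrt{N_e(n)}+\frac k{2k-1}\int_0^n\frac{\sqrt{N_e(t)}}t\,dt+3 .$$

*Proof.* We drop the subscript. Let $u=\phi\circ N$, $T=N(n)$, and $\tau(s)=\min\{t:N(t)=s\}$. For $\theta\le t$,
$$u(\theta)-u(t)=\int_1^\infty\mathbb 1\{N(\theta)<\sigma\le N(t)\}\frac{d\sigma}{2\sigma^{3/2}} .$$
The condition $N(\theta)<\sigma$ means $\theta<\tau(\sigma)$, and these $\theta$ have total weight $(\tau(\sigma)/t)^k$ in $\tilde u(t)$. Write the bracket in $\Phi$ as $u-(k-1)(\tilde u-u)$ and substitute $s=N(t)$. This gives
$$\Phi(u)\le2\sqrt T-(k-1)\iint_{1<\sigma<s<T}\Big(\frac{\tau(\sigma)}{\tau(s)}\Big)^k\frac{d\sigma\,ds}{2\sigma^{3/2}} .$$
By $\exp(y)\ge1+y$,
$$\Big(\frac{\tau(\sigma)}{\tau(s)}\Big)^k\ge\Big(\frac\sigma s\Big)^k\Big[1+k\log\frac s\sigma-k\log\frac{\tau(s)}{\tau(\sigma)}\Big].$$
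Let $d\nu=\frac{k-1}2(\sigma/s)^k\sigma^{-3/2}d\sigma\,ds$. Then $\Phi(u)\le2\sqrt T-I_1+I_2$, where
$$I_1=\iint_{1<\sigma<s<T}\Big(1+k\log\frac s\sigma\Big)d\nu,\qquad I_2=k\iint_{1<\sigma<s<T}\log\frac{\tau(s)}{\tau(\sigma)}\,d\nu .$$

Over the larger region $0<\sigma<s<T$, the first integral equals
$$(k-1)\Big[\frac1{k-1/2}+\frac k{(k-1/2)^2}\Big]\sqrt T=\Big(2-\frac{2k}{(2k-1)^2}\Big)\sqrt T .$$
Over the region $0<\sigma<1$, $s>\sigma$, it equals $1+k/(k-1)\le3$. Hence $2\sqrt T-I_1\le\frac{2k}{(2k-1)^2}\sqrt T+3$.

For $I_2$, use $\log\frac{\tau(s)}{\tau(\sigma)}=\int_0^n\mathbb 1\{\sigma\le N(t)<s\}\frac{dt}t$ and exchange the integrals. The set $\{0<\sigma\le N(t)<s\}$ has $\nu$-measure $\sqrt{N(t)}/(2k-1)$, which gives the remaining term. ∎

**Lemma 3.** *Suppose that each $A_t$ maximizes $f(\cdot,U_t)$ over $\Theta$, and that*
$$U_t(e)=\mu_e+c_e\,\phi(T_{t-1}(e))+d_t(e)-z_t(e),$$
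*where $0\le c_e\le c$, $d_t(e)\ge0$, and $0\le z_1(e)\le\dots\le z_n(e)$. Then, for every $k\ge2$,*
$$\mathcal R(n)\le\Big(1+\frac2k\Big)c\,\Gamma+k\sum_{t=1}^n\sum_{e\in A_t}d_t(e)+n\sum_{e\in A^*}z_n(e)+(k+3)cL .$$

*Proof.* Extend $U,d,z$ to real $t$ by their values at $\lceil t\rceil$, and let $\lambda(t)=\max_{A\in\Theta}f(A,U(t))$. Averaging gives $\tilde\lambda(t)\ge f(A,\tilde U(t))$ for every $A\in\Theta$. With $A=A_{\lceil t\rceil}$, we obtain
$$(t\tilde\lambda)'=k\lambda-(k-1)\tilde\lambda\le\sum_ex_e\big[kU_e-(k-1)\tilde U_e\big].$$
Integrate over $(0,n]$ and use $A=A^*$ at time $n$:
$$nf(A^*,\mu)-n\sum_{e\in A^*}z_n(e)\le n\tilde\lambda(n)\le\sum_e\Phi_e(U_e).\tag{4}$$

At non-integer times, $U_e=\mu_e-z_e+g_e+c_e\,\phi\circ N_e$, where
$$g_e=d_e+c_e\big[\phi(\lfloor N_e\rfloor)-\phi(N_e)\big]\ge0.$$
We treat the four parts in turn.

- The constants give $\sum_e\Phi_e(\mu_e)=\sum_tf(A_t,\mu)$.
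- We have $\Phi_e(z_e)\ge0$, because $0\le\tilde z_e\le z_e$.
- We have $\Phi_e(g_e)\le k\int_0^n x_eg_e\le k\sum_{t:e\in A_t}d_t(e)+kc$, because $\int_0^\infty[\phi(\lfloor s\rfloor)-\phi(s)]\,ds\le1$.
- By Cauchy–Schwarz, $\sum_e\sqrt{N_e(t)}\le\sqrt{KLt}$. So Lemma 2 gives $\sum_ec_e\Phi_e(\phi\circ N_e)\le\big(\frac{2k}{2k-1}\big)^2c\Gamma+3cL$.

Substitute these into (4) and use $\big(\frac{2k}{2k-1}\big)^2\le1+2/k$. ∎

**Theorem 3.** *Let $\ell=\log(1/\delta)\ge1$. In every $(L,K)$ instance and for every $n$, with probability at least $1-\delta$,* `MonoUCB`$(\sqrt{\ell/2})$ *satisfies*
$$\mathcal R(n)\le\Big(1+C\ell^{-1/4}+C(K/L)^{1/4}\Big)\sqrt{\tfrac12KLn\,\ell}.$$

*Proof.* The full proof is in Appendix A.2. At confidence $1-\delta$, the noise of an item can be as large as its radius. But only $K$ items are observed together, so this can happen to only about $K$ items, whatever the correlations. The noise therefore enters Lemma 3 as a lower-order term. ∎

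In particular, $\mathcal R(n)\le C\sqrt{KLn\log(1/\delta)}$ with probability $1-\delta$, with no factor of $\log n$ or $\log L$.

## 6 Sharp Upper Bound for $K$-Subsets

**Theorem 4.** *Let $\Theta$ consist of all $K$-subsets, and let $K$, $L/K$, and $m$ tend to infinity. For every fixed $\varepsilon\in(0,1)$, some algorithm satisfies $R(n)\le(\kappa+C\varepsilon+o(1))\,\Gamma$ uniformly over product distributions $P$.*

*Proof.* The full proof is in Appendix A.3. The algorithm differs from `MonoUCB`. It learns a price from a small sample of items, tests all items against that price in repeated passes, and keeps those that pass a test. The fraction of optimal items still missing is log-convex in the number of passes. The worst case is therefore geometric decay, which produces $\kappa$. ∎

## 7 Lower Bounds

Our first bound uses the $K$-path problem of [12]. It has $L'=\lfloor L/K\rfloor$ disjoint solutions of size $K$. The items of one solution share a Bernoulli weight, and different solutions are independent.

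Let $\mathrm{kl}$ denote the Bernoulli KL divergence. We write $I(d)=\mathrm{kl}(\frac12,\frac12+d)$, so that $I(d)=(2+o(1))d^2$ as $d\to0$.

**Proposition 1.** *Fix $\gamma\in(0,1)$, and let $\ell=\log(1/\delta)$, $L/K$, and $m/\ell$ tend to infinity. Eventually, every algorithm has a $K$-path instance on which*
$$\mathbb P\Big(\mathcal R(n)>(1-\gamma)\sqrt{\tfrac12KLn\,\ell}\Big)>\delta .$$

*Proof.* Let all means be $1/2$ under $\mathbb P_0$. Some path is chosen $T$ times with $\mathbb E_0T\le n/L'$. For $s=(1+\gamma)n/L'$, Markov's inequality gives $\mathbb P_0(T\le s)\ge\gamma/2$.

Under $\mathbb P_1$, raise the mean of that path by $d=\sqrt{(1-\gamma)\ell/(2s)}$, which tends to zero. Then $\log(d\mathbb P_0/d\mathbb P_1)$ is the sum of the first $T$ terms of a sequence that is i.i.d. under $\mathbb P_0$, with mean $I(d)$ and variance $O(d^2)$. We have $sI(d)=(1-\gamma+o(1))\ell$. By Kolmogorov's inequality, all partial sums up to $s$ are at most $(1-\gamma/2)\ell$ with probability $1-o(1)$. Hence, eventually,
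$$\mathbb P_1(T\le s)\ge\tfrac\gamma4\exp(-(1-\gamma/2)\ell)>\delta .$$
On this event,
$$\mathcal R(n)\ge Kd(n-s)=(1-o(1))\sqrt{\tfrac{1-\gamma}{1+\gamma}}\sqrt{\tfrac12KLn\,\ell}.$$
The claim follows because $\sqrt{(1-\gamma)/(1+\gamma)}>1-\gamma$. ∎

**Proposition 2.** *In the setting of Theorem 4, every algorithm has an instance with independent Bernoulli items on which $R(n)\ge(\kappa-o(1))\,\Gamma$.*

*Proof.* Let $x$ be the maximizer in the definition of $\kappa$, and let $d=\sqrt{x/(2m)}$. Independently, make each item *good*, with mean $\frac12+d$, with probability $K/L$. Otherwise it is *bad*, with mean $\frac12$. Let $u_t$ be the expected number of choices of bad items in $t$ steps. The number $G$ of good items satisfies $\mathbb E\min\{K,G\}\ge K-\sqrt K$. So the average regret is at least
$$du_n-dn\sqrt K=du_n-o(\Gamma).$$

Fix $t$ and define
$$q=\frac1L\sum_e\mathbb P(e\notin A_{t+1}\mid e\text{ good}),\qquad a=\frac1L\sum_e\mathbb P(e\notin A_{t+1}\mid e\text{ bad}).$$
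Counting the good and the bad items in $A_{t+1}$ gives
$$u_{t+1}-u_t=Kq=(L-K)(1-a).$$
In particular $a(L-K)\ge L-2K$, so $a=1-o(1)$ uniformly in $t$.

Consider the laws of the history up to the choice of $A_{t+1}$, given that $e$ is bad and given that it is good. Condition on the other types, and use the chain rule and convexity. The KL divergence between these laws is then at most $I(d)\,\mathbb E[T_t(e)\mid e\text{ bad}]$. Data processing and averaging over $e$ yield
$$\mathrm{kl}(a,q)\le I(d)\,u_t/(L-K).$$
Since $\mathrm{kl}(a,q)\ge a\log(1/q)-o(1)$, we get $q\ge(1-o(1))\exp(-\theta u_t)$ with $\theta=I(d)/(L-2K)$. Therefore
$$\exp(\theta u_{t+1})\ge\exp(\theta u_t)(1+\theta Kq)\ge\exp(\theta u_t)+(1-o(1))\theta K .$$
Sum over $t$ and use $\theta Kn\to x$ to get $\theta u_n\ge\log(1+x)-o(1)$. Finally, $d/\theta=(1+o(1))\Gamma/\sqrt{2x}$. ∎

## 8 Related Work

`CombUCB1` is due to Gai et al. [8], and its analysis was improved in [6, 12, 18]. The subtraction of $\eta$ from each item in Theorem 2 follows the reverse amortization of Wang and Chen [18]. Kveton et al. [12] proposed using radii like those of MOSS [1], and paying for the largest underestimate $Z_e$ is the central idea of MOSS. Ye et al. [19] followed this route for cardinality constraints and proved $O((\log K)\sqrt{KLn})$ for $K\le L/2$. Theorem 2 removes the factor $\log K$ and covers every feasible set.

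Adversarial algorithms already attain the order $\sqrt{KLn}$ in expectation [2, 20], by optimizing over the convex hull of $\Theta$. Theorem 2 needs one oracle call per step, and its leading constant is below the $2\sqrt2$ of [2]. Bonuses proportional to $1/s$, which are the pieces of (1), appear in [15, 16].

Kalvit and Zeevi [11] and Han et al. [10] derived precise regret formulas for UCB when $K=1$. They use the fact that the indices of all arms stay nearly equal. This fails when solutions overlap, and Lemmas 2 and 3 take its place. High-probability lower bounds without sharp constants are treated in [14, Chapter 17]. We know of no published exact minimax constant for stochastic semi-bandits. Proposition 1 uses the change of measure of Lai and Robbins [13], and Proposition 2 uses the data-processing method of Garivier et al. [9].

The tests in Theorem 4 are one-sided sequential tests [17], and similar rules are used with infinitely many arms [4, 5]. Learning a price from a random sample is a known device in online allocation [7].

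## 9 Extensions

Suppose that the oracle guarantees only a fraction $\alpha\le1$ of the optimum. Then (3) holds with $\alpha f(A^*,\mu)-f(A_t,\mu)$ on the left. So the gap-free bound of Theorem 2 holds for the approximation regret of [6].

The same bound holds when the feasible sets vary over time and are fixed in advance, because (3) concerns a single step. If $n$ is unknown, the doubling trick [3] preserves $R(n)=O(\sqrt{KLn})$.

## 10 Conclusions

One oracle call per step suffices for the optimal order of the expected regret and for the optimal constant of the high-probability regret, on every feasible set. The two results use different values of $c$.

For the expected regret, we found the exact constant only for $K$-subsets of independent items. Over all $(L,K)$ instances, in the limit of Theorem 1(b), our bounds place it between $\kappa$ and $2$. Its value remains open, as does the constant in Theorem 1(a) when $L/K$ is bounded.

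## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[2] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[4] D. Berry, R. Chen, A. Zame, D. Heath, and L. Shepp. Bandit problems with infinitely many arms. *Ann. Statist.*, 1997.

[5] T. Bonald and A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. NIPS, 2013.

[6] W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. ICML, 2013.

[7] N. Devanur and T. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. EC, 2009.

[8] Y. Gai, B. Krishnamachari, and R. Jain. Combinatorial network optimization with unknown variables. *IEEE/ACM Trans. Netw.*, 2012.

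[9] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.

[10] Q. Han, K. Khamaru, and C.-H. Zhang. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126.

[11] A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.

[12] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.

[13] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[14] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[15] H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.

[16] D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. NeurIPS, 2022.

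[17] A. Wald. *Sequential Analysis*. Wiley, 1947.

[18] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. arXiv:1703.01610.

[19] Z. Ye, R. Wang, X. Liu, and S. Li. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247.

[20] J. Zimmert, H. Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.

## A Proofs of Main Theorems

By Hoeffding's lemma, $\exp\big(\pm8zs(\hat w_s(e)-\mu_e)-8z^2s\big)$ is a supermartingale in $s$. So Ville's inequality gives, for $z,b>0$ and either sign,
$$\mathbb P\big(\exists s\ge1:\ \pm(\hat w_s(e)-\mu_e)\ge z+b/s\big)\le\exp(-8bz).\tag{5}$$

### A.1 Proof of Lemma 1

(a) By (1), (5), and a union bound, $\mathbb P(Z_e>z)\le\sum_j\exp(-3j-8b_jz)$. Hence
$$\mathbb EZ_e\le\sum_{j\ge0}\frac{\exp(-3j)}{8b_j}=\frac{5}{8\sqrt m\,(1-4\exp(-3))}\le\frac{0.781}{\sqrt m}.\tag{6}$$
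Integrating from $\eta$ instead, and using $\exp(-y)\le1/y$, gives
$$\mathbb E(Z_e-\eta)^+\le\frac{25}{64\,m\eta\,(1-16\exp(-3))}\le\frac2{m\eta}.$$

(b) For $y>0$, let $\tau_y$ be the number of $s\ge0$ with $v_e(s)>y$. By monotonicity, it is the first $s$ with $v_e(s)\le y$. The sum in the lemma equals $\int_\eta^\infty\tau_y\,dy$, and $\tau_y=0$ for $y\ge1-\mu_e$.

Let $y<1-\mu_e$ and $a_j<y$. Then $\tau_y$ is at most the first time that the random walk $s(y-a_j+\mu_e-\hat w_s(e))$ reaches $b_j$. Its steps have mean $y-a_j$ and are at most $1$. So Wald's identity gives $(y-a_j)\mathbb E\tau_y\le b_j+1$. This inequality is trivial when $a_j\ge y$.

It follows that $y\le r_1(\mathbb E\tau_y)$. Thus $\mathbb E\tau_y$ is at most the length of $\{s>0:r_1(s)\ge y\}$. Integrating over $y>\eta$ proves the first inequality.

By Lemma 4, $r_1(s)\le12\sqrt{\log(3+m/s)/s}$. Let $l=\log(3+m\eta^2)$ and substitute $s=u/\eta^2$. The integral is at most
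$$\frac1\eta\Big[\int_0^112\sqrt{\frac{l+\log(1/u)}u}\,du+\int_1^\infty\Big(12\sqrt{\frac lu}-1\Big)^+du\Big]\le\frac{Cl}\eta .\qquad∎$$

### A.2 Proof of Theorem 3

Let $c=\sqrt{\ell/2}$ and $\eta=m^{-1/2}$. If $m<c^2$, then $\mathcal R(n)\le Kn<c\Gamma$. So assume $m\ge c^2$, which gives $L\le\sqrt2\,cL\le\sqrt2\,\Gamma$.

Let $\xi_e=\xi_e(T_n(e))$ be as in Lemma 6. Apply that lemma, and apply Lemma 5 with $y=c$ together with Markov's inequality. With probability at least $1-\delta$,
$$\sum_e\xi_e^2\le2L+2K\ell,\qquad\sum_{e\in A^*}Z_e\le6K\eta .$$
We work on this event. With $s=T_{t-1}(e)$, set
$$c_e=(c-\xi_e)^+,\qquad z_t(e)=\max\{\eta,-v_e(s)\},\qquad d_t(e)=(v_e(s)+\eta)^+-c_e\phi(s).$$
Then $U_t$ has the form required by Lemma 3. The sequence $z_t(e)$ is nondecreasing because $v_e$ is nonincreasing, and $n\sum_{e\in A^*}z_n(e)\le7\Gamma$.

We check that $d_t(e)\ge0$. This is clear if $c_e=0$. Otherwise, the definition of $\xi_e$ gives, for $1\le i\le s$,
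$$\hat w_i(e)-\mu_e+c/\sqrt i+r(i)+\eta\ge c_e/\sqrt i\ge c_e\phi(s).$$
Also $1+c-\mu_e\ge c_e\phi(s)$. Taking the minimum in (2) proves $d_t(e)\ge0$.

In the other direction, $d_t(e)\le1+c+\eta$ if $s=0$, and $d_t(e)\le2\xi_e/\sqrt s+2r(s)+2\eta$ if $s\ge1$. By Lemma 4,
$$\sum_t\sum_{e\in A_t}d_t(e)\le(1+c)L+2\Gamma+\sum_e\Big[4\xi_e\sqrt{T_n(e)}+Cm^{1/4}T_n(e)^{1/4}\Big].$$
Since $\sum_eT_n(e)\le Kn$, Cauchy–Schwarz and concavity bound this by $C\Gamma(1+c\sqrt{K/L})$.

Let $\theta=\ell^{-1/2}+(K/L)^{1/2}\le2$. Lemma 3 now gives $\mathcal R(n)\le c\Gamma(1+2/k+Ck\theta)$. Choose $k=3/\sqrt\theta$. ∎

### A.3 Proof of Theorem 4

We choose a large constant $H$ depending on $\varepsilon$, and then a large integer $J$ depending on both. All three are fixed in the limit. Let $h=H/\sqrt m$.

**Step 1: Reduction to a short range of means.** Run `MonoUCB`$(0)$ with horizon $n_0=\lceil\varepsilon^2n\rceil$. By Theorem 2, this costs at most $C\varepsilon\Gamma$.

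Pick one of these steps uniformly at random, and let $\hat A$ and $U$ be its solution and indices. Let $a=\min_{e\in\hat A}U(e)$, so that $U\le a$ outside $\hat A$. Define
$$\chi=\sum_{e\in\hat A}(U(e)-\mu_e-h)^++\sum_{e\in A^*}(\mu_e-U(e)-h)^+ .$$
Lemma 1 for horizon $n_0$ gives $n\,\mathbb E\chi\le C\Gamma\log(3+H^2)/(\varepsilon^2H)$. Choose $H$ so that this is at most $\varepsilon\Gamma$. Put
$$D=\{e\in\hat A:U(e)>a+2h\},\quad E'=E\setminus D,\quad K'=K-|D|,\quad p_0=a-h,\quad p_1=a+3h .$$

Match the items of $D\setminus A^*$ with distinct items of $A^*\setminus\hat A$. Up to their terms in $\chi$, the former have means at least $a+h$, and the latter have means at most $a+h$. The unmatched items of $A^*\setminus D$ form a set $B$ of size $K'$, on which $U\le a+2h$. Therefore
$$f(A^*,\mu)\le f(D,\mu)+\sum_{e\in B}\min\{\mu_e,p_1\}+\chi .\tag{7}$$

From now on, $D$ is always chosen. If $K'\le\varepsilon^2K$, run `MonoUCB`$(0)$ on the $K'$-subsets of $E'$. By (7) this costs at most $5\varepsilon\Gamma+n\chi$, and we are done.

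So assume $K'>\varepsilon^2K$. The algorithm will place a set $S_t\subseteq E'$ in $K'$ *slots*. It fills the empty slots with other items of $\hat A\setminus D$ and ignores their observations. Up to $\chi$, these items have means at least $p_0$. For a *price* $p\ge p_0$, let
$$p'=\min\{p,p_1\},\qquad y_e=(\min\{\mu_e,p_1\}-p)^+\le4h.$$
Measuring the means in (7) relative to $p'$ gives
$$\Delta_{A_t}\le2\chi+\underbrace{\sum_{e\in S_t}(p-\mu_e)^+}_{\rm(I)}+\underbrace{(p'-p_0)(K'-|S_t|)}_{\rm(II)}+\underbrace{\sum_{e\in B\setminus S_t}y_e}_{\rm(III)} .\tag{8}$$
The term $2\chi$ costs at most $2\varepsilon\Gamma$ in total. We now condition on Step 1. All $o(\cdot)$ terms below are uniform in its outcome and in $P$.

**Step 2: Trials.** Let $\beta=\kappa\sqrt m/(2J)$ and $M=\lceil\sqrt{mn}\rceil$. Then $M=o(n)$ and $M/m\ge\sqrt{L/K}$.

A *trial* of an item draws $\beta'$ uniformly from $[\beta,\beta+1]$ and takes fresh observations $X_1,X_2,\dots$ of the item. Let
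$$\pi_0=\infty,\qquad \pi_s=\min_{1\le i\le s}(\beta'+X_1+\dots+X_i)/i .$$
At price $p\in[p_0,2]$, the trial *fails* as soon as $\pi_s\le p$. It *succeeds* after $M$ observations if $\pi_M>p$. Since $P$ is a product, we may generate all trials independently in advance.

Let $\rho_e(p)$ be the failure probability and $\theta_e(p)$ the expected length. Both are monotone in $p$, and both are continuous because $\beta'$ has a density. Wald's identity and (5) give
$$(p-\mu_e)^+\theta_e\le\beta+3,\qquad\rho_e\le\exp(-8\beta y_e).\tag{9}$$
Define
$$W=\frac1{K'n}\sum_{e\in E'}\theta_e,\qquad Q_j=1-\frac1{K'}\sum_{e\in E'}(1-\rho_e^j),\qquad\Psi=(W+J^{-2})\sum_{j=1}^J\frac1{Q_j},$$
with $\Psi=\infty$ if $Q_J\le0$. As a function of $p$ with values in $(0,\infty]$, $\Psi$ is continuous and nonincreasing. At $p=2$ every trial fails within $\beta+2$ observations, so $\Psi(2)=1/J+o(1)$. If $\Psi(p)\le1$, then $W\le1$ and $Q_j\ge J^{-2}$ for all $j\le J$.

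Call $p$ *balanced* if $\Psi(p)\le1$, and either $p=p_0$ or $\Psi(p)\ge1-1/J$.

**Step 3: Finding a balanced price.** Sample each item of $E'$ independently with probability $\alpha=K^{-1/2}$. Run $J$ blocks of $\lceil\sqrt\alpha\,n\rceil+M$ steps. In each block, every sampled item has one trial at price $p_0$. Each step advances the $K'$ unfinished trials with the largest current $\pi_s$, or all of them if fewer remain. Trials are abandoned when their block ends. By (8) with $p=p_0$ and by (9), terms (I)–(III) cost at most $\alpha LJ(\beta+3)+4hK\cdot o(n)=o(\Gamma)$.

For $p\ge p_0$, define two estimates.

- $\alpha K'n\,\hat W(p)$ is the number of observations in the first block that were taken while $\pi_s>p$.
- $\alpha K'(1-\hat Q_j(p))$ is the number of items that reached $M$ observations with $\pi_M>p$ in one of the first $j$ blocks.

Substituting them into $\Psi$ defines a nonincreasing function $\hat\Psi$.

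Fix $p$ with $\Psi(p)\le1$. The total length at price $p$ of the trials in a block has mean at most $\alpha K'n$. So it is at most $\sqrt\alpha K'n$ with probability $1-o(1)$. Each step advances either $K'$ trials that are unfinished at price $p$, or all such trials. Hence they all finish within the block.

In that case the estimates equal the ones computed from complete trials. Those are unbiased sums of independent terms, with variances at most $1/(\alpha K')=o(1)$. Thus $\hat\Psi(p)-\Psi(p)\to0$ in probability.

The algorithm sets $\hat p=\inf\{p\in[p_0,2]:\hat\Psi(p)\le1-\frac1{2J}\}$, or $\hat p=2$ if this set is empty. Let $p^-$ and $p^+$ be the smallest prices with $\Psi\le1$ and $\Psi\le1-1/J$, respectively. By continuity, all prices in $[p^-,p^+]$ are balanced, and $\Psi(p^-)=1$ unless $p^-=p_0$. Convergence at $p^-$ and $p^+$ and monotonicity show that $\hat p\in[p^-,p^+]$ with probability $1-o(1)$.

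**Step 4: Passes.** The algorithm now makes up to $J+1$ passes at price $p=\hat p$. In a pass, each item of $E'$ that is not yet accepted has one trial. A waiting trial starts whenever a slot is free, and runs without interruption. An item whose trial succeeds is *accepted* and keeps its slot forever. A pass ends when all its trials have ended. Since gaps are nonnegative, we may analyze this phase as if it lasted $n$ steps.

*Term (I).* By (9), the trials cost at most
$$L(J+1)(\beta+3)=\tfrac\kappa2(1+1/J)\Gamma+o(\Gamma).$$
Accepted items with $p-\mu_e\le\varepsilon/\sqrt m$ cost at most $\varepsilon\Gamma$. If $d=p-\mu_e>\varepsilon/\sqrt m$, then eventually $(\beta+1)/M\le d/2$. By Hoeffding's inequality, a trial then succeeds with probability at most $\exp(-Md^2/2)$. Accepting such items costs at most
$$(J+1)Ln\sup_{d\ge\varepsilon/\sqrt m}d\exp(-Md^2/2)\le(J+1)\,\varepsilon\Gamma\,\frac LK\exp\Big(-\frac{\varepsilon^2}2\sqrt{L/K}\Big)=o(\Gamma).$$
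These bounds hold for every $p\in[p_0,2]$.

Terms (II) and (III) always total at most $8H\Gamma$. For them we may ignore events of probability $o(1)$, so we fix a balanced $p$.

Let $\mathcal W_j$ be the total length of the $j$-th trials of the items whose first $j-1$ trials fail. Let $\mathcal Q_j$ be $K'$ minus the number of items with a success in their first $j$ trials. For $j\le J+1$, the mean $\sum_e\rho_e^{j-1}\theta_e$ of $\mathcal W_j$ is within $MK'$ of $K'nW$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\mathcal W_j=K'n(W+o(1))\quad(j\le J+1),\qquad\mathcal Q_j=K'(Q_j+o(1))\quad(j\le J).$$
For $j\le J$, at least $\mathcal Q_j$ slots run trials as long as a trial of pass $j$ is waiting. So pass $j$ lasts at most $\mathcal W_j/\mathcal Q_j+M$ steps. Pass $j+1$ has at most $\mathcal Q_j$ slots, so it lasts at least $\mathcal W_{j+1}/\mathcal Q_j$ steps. Both quantities equal $nW/Q_j+o(n)$.

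*Term (II).* It vanishes if $p=p_0$. Otherwise $\Psi\ge1-1/J$, and the passes together last at least
$$nW\sum_{j\le J}\frac1{Q_j}-o(n)\ge n\Big(1-\frac1J-\frac1{JQ_J}\Big)-o(n)$$
steps. After that, at most $\mathcal Q_J$ slots are empty. During a pass, slots are empty only in its last $M$ steps. So term (II) totals at most $(8H/J+o(1))\Gamma$.

*Term (III).* Define
$$q_j=\frac1{K'}\sum_{e\in B}\rho_e^j,\qquad\omega_j=\frac{1/q_j}{\sum_{i=1}^J1/q_i},\qquad g_j=\sum_{e\in B}y_e\rho_e^{j-1}.$$
The difference $q_j-Q_j=\frac1{K'}\sum_{e\in E'\setminus B}(1-\rho_e^j)$ is nonnegative and nondecreasing. So $q_j/Q_j$ is nondecreasing. Together with $\Psi\le1$, this gives
$$W\sum_{i\le j}\frac1{Q_i}\le\frac{\sum_{i\le j}1/Q_i}{\sum_{i\le J}1/Q_i}\le\omega_1+\dots+\omega_j .$$
Thus pass $j\le J$ ends by step $n(\omega_1+\dots+\omega_j)+o(n)$. An item of $B$ is therefore missing for at most
$$n\sum_{j\le J}\omega_j\,\mathbb 1\{\text{its first }j-1\text{ trials fail}\}+o(n)$$
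steps. So the expected total of term (III) is at most $n\sum_j\omega_jg_j+o(\Gamma)$.

The weights $\omega_j$ are nondecreasing, so the indices $j\le\sqrt J$ contribute at most $4H\Gamma/\sqrt J$. For the others, (9) gives $1-\rho_e\ge8\beta y_e/(1+8\beta y_e)$, and $8\beta y_e\le10H/J$. Hence
$$g_j\le\Big(1+\frac{10H}J\Big)\frac K{8\beta}(q_{j-1}-q_j).\tag{10}$$

Let $Y=1/q_J\le J^2$. We may assume $Y>1$, since otherwise all $g_j$ vanish. By Cauchy–Schwarz, $(q_j)$ is log-convex, and $q_0=1$. This has two consequences. First, $1/q_j\ge Y^{j/J}$, so
$$\sum_{j=1}^J\frac1{q_j}\ge\frac{J(Y-1)}{\log Y}.$$
Second, $(q_{j-1}/q_j)^j\le1/q_j\le J^2$. Using $x-1\le x\log x$, we get for $j>\sqrt J$
$$\frac{q_{j-1}-q_j}{q_j}\le J^{2/\sqrt J}\log\frac{q_{j-1}}{q_j}.$$
The logarithms sum to at most $\log Y$. By the definition of $\kappa$,
$$\sum_{j>\sqrt J}\omega_j(q_{j-1}-q_j)\le J^{2/\sqrt J}\frac{\log^2Y}{J(Y-1)}\le J^{2/\sqrt J}\,\frac{2\kappa^2}J .$$
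By (10), these indices contribute at most $(1+10H/J)\,J^{2/\sqrt J}\,\frac\kappa2\Gamma$.

For large $J$, terms (I)–(III) therefore total at most $(\kappa+C\varepsilon+o(1))\Gamma$. Adding the costs of Steps 1 and 3 completes the proof. ∎

## B Technical Lemmas

**Lemma 4.** *For all $s>0$, we have $r(s)\le11\sqrt{\log(3+m/s)/s}$ and $r(s)\le Cm^{1/4}s^{-3/4}$. Moreover, $\int_0^mr(s)\,ds\le1.212\sqrt m$.*

*Proof.* Let $l=\log(3+m/s)\ge1$, and let $j\ge0$ be the least integer with $4^j\ge\sqrt{m/(sl)}$. Then $b_j/s\le0.2\sqrt{l/s}$. If $j\ge1$, then $4^j<4\sqrt{m/(sl)}$ and $j\le1.4\,l$, so $a_j\le10.5\sqrt{l/s}$. This proves the first bound. The second follows from the first for $s\le m$, and from $r(s)\le b_0/s$ for $s>m$.

For $j\ge1$, let $\alpha_j=a_j-a_{j-1}$ and $\beta_j=b_{j-1}-b_j=3\cdot4^{-j}\sqrt m/5$. The ratios
$$m\alpha_j/\beta_j=\tfrac{25}{32}(3j+1)16^j$$
exceed $1$ and increase with $j$. So $r(s)=\sum_{j\ge1}\min\{\alpha_j,\beta_j/s\}$. The weights $3\cdot4^{-j}$ sum to one, and $j$ has mean $4/3$ under them. By Jensen's inequality,
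$$\int_0^mr=\sum_{j\ge1}\beta_j\Big(1+\log\frac{m\alpha_j}{\beta_j}\Big)\le\frac{\sqrt m}5\Big(1+\log\frac{125}{32}+\frac43\log16\Big)\le1.212\sqrt m .\qquad∎$$

**Lemma 5.** *For $y\ge1/\sqrt2$ and either sign,*
$$\mathbb E\sup_{s\ge1}\Big(\pm(\hat w_s(e)-\mu_e)-\frac y{\sqrt s}-r(s)\Big)^+\le\frac{3\exp(-2y^2)}{\sqrt m}.$$

*Proof.* Let $l=2y^2$ and $q=1+l^{-1/2}\le2$. If $q^i\le\sqrt s\le q^{i+1}$, then $(\sqrt s-q^i)(\sqrt s-q^{i+1})\le0$. This rearranges to
$$\frac y{\sqrt s}\ge\alpha_i+\frac{\beta_i}s,\qquad\alpha_i=\frac{y\,q^{-i}}{1+q},\qquad\beta_i=\frac{y\,q^{i+1}}{1+q}.$$
The product $l'=8\alpha_i\beta_i=4ql/(1+q)^2$ does not depend on $i$, and $l'\ge l-1/4$. Apply (5) to each pair $i,j\ge0$ and integrate the tails. The expectation is at most
$$\sum_{i,j}\frac{\exp(-8(\alpha_i+a_j)(\beta_i+b_j))}{8(\beta_i+b_j)}\le\frac{\exp(-l')}{l'}\sum_j\exp(-3j)\sum_i\alpha_i\exp(-8b_j\alpha_i).$$
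Since $\alpha_i=\frac q{q-1}(\alpha_i-\alpha_{i+1})$, comparison with an integral bounds the inner sum by $\frac q{q-1}\cdot\frac1{8b_j}$. Also
$$\frac q{(q-1)l'}=\frac{(1+q)^2}{4\sqrt l}\le\frac94.$$
The claim follows from the sum in (6), because $\frac94\exp(1/4)\cdot0.781<3$. ∎

**Lemma 6.** *Let $\xi_e(0)=0$ and*
$$\xi_e(s)=\max_{1\le i\le s}\sqrt i\,\Big(|\hat w_i(e)-\mu_e|-r(i)-m^{-1/2}\Big)^+ .$$
*For any algorithm and any $P$, with probability at least $1-\delta/2$,*
$$\sum_e\xi_e(T_n(e))^2\le2L+K\log(2/\delta).$$

*Proof.* By Lemma 5 and Markov's inequality, $\mathbb P(\xi_e(\infty)>y)\le6\exp(-2y^2)$. For $y<1/\sqrt2$ this bound is trivial. Hence $\mathbb E\exp(\xi_e(\infty)^2)\le7$.

Let $Y_e(s)$ be the conditional expectation of $\exp(\xi_e(\infty)^2)$ given the first $s$ observations of $e$. Then $Y_e(0)\le7$ and $Y_e(s)\ge\exp(\xi_e(s)^2)$.

Given the past and $A_t$, each $w_t(e)$ has its marginal law. So for $e\in A_t$, the ratio $Y_e(T_t(e))/Y_e(T_{t-1}(e))$ has conditional mean one. There are at most $K$ such ratios. Pad them with ones to a list of length $K$. The geometric mean of this list is at most its arithmetic mean, so
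$$\prod_e\big(Y_e(T_t(e))/Y_e(0)\big)^{1/K}$$
is a supermartingale in $t$ that starts at one. With probability at least $1-\delta/2$, its value at $t=n$ is at most $2/\delta$. Take logarithms and use $\log7<2$. ∎
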